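# $n{:}m$ Phase-Locking of Analytic Oscillators on an Attracting Torus: Timescale Separation and the Largest Gap of the Locked Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar reductions for $n{:}m$ phase-locking assume that the phase difference moves slowly. We prove a criterion for this separation of timescales that does not require weak coupling. Consider two real analytic oscillators of any dimension, over a compact parameter range in which they have a normally attracting invariant torus with a cross-section. Let $h$ be the largest gap that a locked orbit leaves on the section. As $h\to0$, the drift of the phase difference per common period is at most $\exp(-h^{-1+o(1)})$, uniformly over all ratios $n{:}m$ and with no arithmetic condition. An analytic scalar equation then reproduces the motion on the torus for all time, up to a small change of clock. For almost every small analytic perturbation of the system, the drift is at least $m^{-C/h}$ once $m$ is large. Hence the exponent $-1$ is sharp. When heterogeneity detunes the oscillators monotonically, the same bounds hold for the width of each complete locking interval.

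## 1 Introduction

Two rhythms with different periods often settle into a state in which one completes $n$ cycles while the other completes $m$. This happens in forced cardiac cells, in small neural circuits and in chemical oscillators. Since Ermentrout's work [2], the standard way to study such states has been to average over the fast oscillation, which leaves one equation for a slow phase difference.

Phase-isostable methods carry this program beyond first order in the coupling [3, 4]. Park [1] extended them to heterogeneous $n{:}m$ locking by solving for the amplitudes while the phase difference is held fixed. His derivation assumes that the phase difference is slow. He leaves open the conditions under which this holds for $n{:}m$ locking, and how it survives as the coupling grows. He also observes that very little heterogeneity can destroy a locked state. Rigorous expansions [5, 6] do not settle these matters, because they fix the frequencies and let the coupling tend to zero.

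More is known for circle maps, one regime at a time. Locking intervals shrink exponentially along the convergents of a linearizable irrational rotation number [7, 8]. They shrink only polynomially along ratios that accumulate at the edge of another tongue [9]. Averaging gives effects that are exponentially small in a small parameter [10]. Yoccoz's real estimates need no arithmetic condition, and give bounds by powers of the spacing of an orbit [11, 13]. His complex renormalization [12] requires a one-dimensional holomorphic map. Coupled oscillators do not supply one, since their invariant torus is usually not analytic. Extensions to dissipative maps, such as [14], treat small perturbations and rotation numbers of bounded type. For the qualitative question of whether all tongues can be open, see [17].

We show that one geometric quantity gives a bound in all of these regimes. A locked orbit cuts a section of the torus into $m$ arcs. Let $h$ be the length of the longest, and let $\mathcal S$ be the greatest change of the phase difference over one common period. For analytic oscillators with a normally attracting torus we prove

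$$
m^{-C/h}\ \le\ \mathcal S\ \le\ \exp\!\big(-h^{-1+o(1)}\big). \tag{1}
$$

The upper bound holds for every such system as $h\to0$. The lower bound holds for almost every system and all large $m$. Thus the timescales separate whenever the locked orbit fills the torus finely, even if the coupling is not weak. To our knowledge, the upper bound is new even for analytic circle diffeomorphisms. In that setting it also bounds the complex analogues of tongues near every irrational number. This improves the bounded-type theorem of Goncharuk and Gorbovickis [16], who left the other irrationals open.

The proof uses the frozen-phase elimination of [1] in an exact form. The resulting scalar function is holomorphic, although the torus need not be analytic. We continue it to a disc containing $h^{-1+o(1)}$ of its zeros, and so many zeros force it to be small. The lower bound uses polynomial perturbations and the Borel–Cantelli lemma, in the spirit of Kaloshin and Hunt [18].

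Section 2 gives the assumptions and the classical estimates. Section 3 constructs the scalar equation. Section 4 states the theorems and their consequences, and Section 5 discusses their scope. Two longer arguments are placed in the appendices.

## 2 Background

### 2.1 Phase Reduction at Finite Coupling

Consider
$$
\dot X=F_X(X)+\delta J_X(X)+\varepsilon G_X(X,Y),\qquad
\dot Y=F_Y(Y)+\delta J_Y(Y)+\varepsilon G_Y(X,Y). \tag{2}
$$
We write this as $\dot z=V(z;\varepsilon,\delta)$. Any real analytic $V$ is allowed, so the dependence on the coupling $\varepsilon$ and the heterogeneity $\delta$ may be nonlinear. The parameters range over a compact set.

**Assumption 1.** There is an invariant $C^1$ two-torus $\mathcal T$, varying $C^1$-continuously with the parameters. A piece of hyperplane $\Sigma$, transverse to the flow, cuts $\mathcal T$ in a circle $\mathcal C$ to which every orbit on $\mathcal T$ returns. Let $P$ be the return map, let $\chi:\mathbb R/\mathbb Z\to\mathcal C$ be proportional to arclength, and let $f$ be a lift of $\chi^{-1}P\chi$. For some $C$ and $\nu<1$, the map induced by $DP^j$ on $T\Sigma/T\mathcal C$ at $\chi(x)$ has norm at most
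$$
C\nu^j\min\{1,Df^j(x)\}\qquad (j\ge0).
$$

This is the usual condition of normal attraction, and it persists under perturbation [19]. It holds for small $\varepsilon,\delta$ if both limit cycles are linearly stable. It does not require $\varepsilon$ to be small, and it allows any number of slow Floquet modes.

**Remark 1.** The upper bounds use only a compact continuous family of maps $P$, holomorphic on a fixed complex neighborhood of $\mathcal C$ and normally attracting there. They therefore cover stroboscopic maps of forced oscillators. They also cover analytic circle diffeomorphisms $f$: take $P(re^{2\pi ix})=(1+\nu_0(r-1))e^{2\pi if(x)}$ with $\nu_0$ small. ■

Constants $C,c>0$ may depend on the family and on fixed auxiliary exponents. They never depend on the parameter value or on $n,m$. We write $a\asymp b$ for $cb\le a\le Cb$. Fractions are in lowest terms.

**Lemma 1.** *For each $R$ there are $m_0,C,c$ with the following property. If $f$ has rotation number $n/m$ with $m\ge m_0$, then $\chi$ and $f$ have derivatives up to order $R$ bounded by $C$, the strong stable bundle $E^s$ along $\mathcal C$ is $C$-Lipschitz, and*
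$$
c\nu^{j/4}\le Df^j\le C\nu^{-j/4}\qquad(j\ge0). \tag{3}
$$

*Proof.* Take a limit of parameters along which $m\to\infty$. The limit map $f$ has no hyperbolic periodic orbit, since such an orbit would persist and fix the rotation number.

Hence $\log Df$ has mean zero for every ergodic measure. This is clear for periodic measures. For an irrational rotation number it follows from unique ergodicity and $\int_0^1Df^j=1$. Therefore $j^{-1}\log Df^j\to0$ uniformly, and $\mathcal C$ is $r$-normally hyperbolic for every $r$.

An $r$-normally hyperbolic manifold is $C^r$ and varies $C^r$-continuously under $C^r$ perturbations. Inequality (3) also persists, and with it the $C^1$ section theorem applies to $E^s$ [19, §§3–4]. So the conclusions hold near each limit parameter. The limit parameters form a compact set, and every parameter with large $m$ is near that set. ∎

### 2.2 Mesh, Slip and Heterogeneity

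An *$n{:}m$ locked state* is a periodic orbit on $\mathcal T$ that crosses $\Sigma$ exactly $m$ times while winding $n$ times around $\mathcal C$. Since $m$ will be large, we may change the lift so that $0<n<m$. List the lifted crossings as an increasing sequence with
$$
x_{i+m}=x_i+1,\qquad f(x_i)=x_{i+n}.
$$
The intervals $[x_i,x_{i+1})$ are the *gaps*, and $f$ permutes them cyclically modulo $1$. Choose the labels so that $[x_0,x_1)$ is a longest gap. The *mesh* and the *slip* are
$$
h=x_1-x_0\ge 1/m,\qquad \mathcal S=\max_x|f^m(x)-x-n|.
$$
The Floquet multiplier of the phase difference is $Df^m(x_0)$.

The next assumption is used only for statements about locking intervals.

**Assumption 2.** The coupling is fixed and $\delta$ ranges over a compact interval. In some $C^1$ family of parametrizations of $\mathcal C$, we have $\partial_\delta f\ge c>0$.

The values of $\delta$ with rotation number $n/m$ then form an interval. We denote its length by $\mathcal W_{n,m}$, and call it *complete* if it avoids the ends of the parameter range.

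### 2.3 Estimates for Circle Maps

Write $n/m=[0;a_1,\dots,a_K]$ with $a_K\ge2$, and call $K$ the *depth* of the ratio. Let $p_k/q_k$ be the convergents, starting from $p_{-1}/q_{-1}=1/0$ and $p_0/q_0=0/1$. Put $d_k=|q_kn-p_km|$. Then $m=d_{-1}>d_0>\dots>d_{K-1}=1>d_K=0$, consecutive $d_k$ are coprime, and
$$
d_{k-1}=a_{k+1}d_k+d_{k+1},\qquad q_{k+1}d_k+q_kd_{k+1}=m. \tag{4}
$$

The commuting maps $g_k=f^{q_k}-p_k$ shift the index of $x_i$ by $(-1)^kd_k$. An increasing map that shifts all indices by the same nonzero amount moves every point of $\mathbb R$ in that direction. For $-1\le k<K$ set
$$
\ell_k(x)=|g_k(x)-x|>0,\qquad M_k=\max\ell_k .
$$
A *$k$-window* about $x\in[x_i,x_{i+1})$ is an interval $[x_{i-Ad_k},x_{i+Ad_k}]$. Here $A\ge3$ is a fixed integer, on which constants may depend.

For an increasing diffeomorphism $u$, define
$$
[u]_R(x)=\max_{1\le r\le R}|D^r\log Du(x)|^{1/r},\qquad \operatorname{Sch}u=D^2\log Du-\tfrac12(D\log Du)^2 .
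$$
The chain rule gives
$$
[u\circ v]_R\le C\big(([u]_R\circ v)\,Dv+[v]_R\big),\qquad |D^{r+1}u|\le C\,Du\,[u]_R^{\,r}\quad(r\le R). \tag{5}
$$

**Lemma 2.** *Let $u_j=v_j\circ\dots\circ v_1$ for $j\le J$, with $u_0=\mathrm{id}$. Suppose that $|D\log Du_j(x)|\le\Lambda$ for all $j$, and that*
$$
\sum_{i\le J}|D^r\operatorname{Sch}v_i(u_{i-1}(x))|\,Du_{i-1}(x)^{r+2}\le\Lambda^{r+2}\qquad(0\le r\le R-2).
$$
*Then $[u_j]_R(x)\le C_R\Lambda$ for all $j$.*

**Lemma 3.** *Fix $R$ and let $m$ be large. For $-1\le k<K$:*

1. *If $0\le j\le2q_{k+1}$, then $Df^j(x)\asymp\ell_k(f^jx)/\ell_k(x)$ and $\sum_{i\le j}\ell_k(f^ix)\le C$.*
2. *$Dg_k\asymp1$, and $\ell_k\asymp|U|$ on every $k$-window $U$.*
3. *$M_k$ is nonincreasing in $k$, and $M_k\le C\vartheta^k$ for some $\vartheta<1$. Also $h\le M_{K-1}\le2h$ and $\ell_k(x_0)\asymp M_k$.*
4. *$[f^j]_R(x)\le CM_k^{1/2}/\ell_k(x)$ for $0\le j\le q_{k+1}$, and $|Dg_k-1|\le CM_k^{1/2}$.*
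5. *$m^{-C}\le Df^j\le m^C$ for $0\le j\le m$.*

*The constants in part 3 do not depend on $R$.*

Lemma 2 and parts 1–4 adapt estimates of Denjoy, Herman and Yoccoz [11, 13]. Appendix A gives proofs, because we need rational rotation numbers and uniform constants.

## 3 Derivation

In this section Assumption 1 holds and $h$ is small. Then $m$ is large, so Lemma 1 supplies any fixed number of derivatives.

### 3.1 Smoothness of the Iterates at the Largest Gap

Lemma 3(4) controls the iterates at $x_0$ on the length scale $h^{1/2}$. We improve this scale to an arbitrarily small power of $h$.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $R$. For small $h$,*
$$
[f^j]_R(x_0)\le Ch^{-\alpha}\qquad(0\le j\le m).
$$
*Moreover, $m\le4q_{k+1}/h$ for some $k<K$ with $k\le C_*(1+\alpha\log(1/h))$. The constant $C_*$ is independent of $\alpha$ and $R$.*

*Proof.* Put $\beta=\alpha/4$ and $\Lambda=h^{-2\beta}$. Fix an integer $L$ with $\beta(L-1)/4\ge R+2$. Let $k$ be the first index with $M_k\le h^\beta$. Then $0\le k<K$ and
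$$
h\le M_k\le h^\beta<M_{k-1}\le1 .
$$
Lemma 3(3) gives the bound on $k$. Write $g=g_k=\mathrm{id}+w$. Let $U$ be the $k$-window about $x_0$ with $A=10L$, and let $U'$ be the $(k-1)$-window about $x_0$ with $A=10L+1$.

**Step 1: Bound the derivatives of $w$.** Rescale $U'$ to unit length. By Lemma 3(2) and by Lemma 3(4) at level $k-1$, the rescaled displacement has bounded derivatives up to any prescribed order. Its size is $O(M_k/M_{k-1})$. The Landau–Kolmogorov interpolation inequality, used with at least $(L+1)/\beta$ derivatives, gives
$$
|D^rw|\le CM_{k-1}^{1-r}(M_k/M_{k-1})^{1-\beta}\le CM_k\Lambda^r\quad\text{on }U'\qquad(1\le r\le L+1). \tag{6}
$$

**Step 2: Treat the iterates up to time $q_{k+1}$.** From (6) and $Dg\asymp1$, we have on $U'$
$$
|D^r\log Dg|\le CM_k\Lambda^{2r}\quad(1\le r\le R),\qquad |D^r\operatorname{Sch}g|\le CM_k\Lambda^{2(r+2)}\quad(0\le r\le R-2).
$$
Let $x\in U$ and $0\le b\le a_{k+1}$. By (4), $g^bx\in U'$. Since $\ell_k(x)\asymp M_k$, Lemma 3(1) gives $Dg^b(x)\le C$ and $\sum_{i\le b}Dg^i(x)\le C/M_k$. Therefore $|D\log Dg^b(x)|\le C\Lambda^2$, and Lemma 2 yields $[g^b]_R(x)\le C\Lambda^2$.

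Every $j\le q_{k+1}$ equals $bq_k+j'$ with $b\le a_{k+1}$ and $0\le j'\le q_k$. On $U'$ we have $[f^{j'}]_R\le C/M_{k-1}\le C\Lambda$. By (5),
$$
[f^j]_R\le C\Lambda^2\quad\text{on }U\qquad(0\le j\le q_{k+1}). \tag{7}
$$
If $k=K-1$, the proposition follows. Otherwise put $G=g_{k+1}$.

**Step 3: Straighten $g$ and $G$ together.** Use the affine coordinate in which $x_0=0$ and $g(x_0)=1$, keeping the names $g,w,G$. Its unit is comparable to $M_k$. Because $Dg=1+o(1)$, the window $U$ contains $[-9L,9L]$. Put
$$
\lambda_0=M_k^{1/4},\qquad \lambda=\min\{M_k\Lambda,\lambda_0\}.
$$
By (6) and Lemma 3(2),(4), we have on $U$
$$
D^rw=O(\lambda^r)\quad(0\le r\le L),\qquad D^rG=O(\lambda_0^{r-1})\quad(1\le r\le L).
$$

Let $\tau$ be the polynomial of degree at most $L$ with $\tau(i)=g^i(0)$ for $0\le i\le L$. Consider the identity
$$
v\circ g-v=w\int_0^1Dv\circ(\mathrm{id}+tw)\,dt .
$$
It turns bounds $D^rv=O(\lambda^{r+a})$ into bounds $D^r(v\circ g-v)=O(\lambda^{r+a+1})$, with one derivative fewer. Starting from $v=w$, we find that the $r$th forward difference of the sequence $g^i(0)$ is $O(\lambda^{r-1})$. Newton's interpolation formula then gives $D\tau=1+O(\lambda)$ and $D^r\tau=O(\lambda^{r-1})$ on $[-5L,5L]$.

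The function $g(\tau(s))-\tau(s+1)$ vanishes at $s=0,\dots,L-1$, and its $L$th derivative is $O(\lambda^{L-1})$. By Rolle's theorem its $C^L$ norm on $[-3L,3L]$ is $O(\lambda^{L-1})$. Write $\hat v=\tau^{-1}v\tau$. We have shown that $\hat g(s)=s+1+O(\lambda^{L-1})$ in $C^L$.

Next let $\hat G(s)=s+t(s)$. Then $D^Lt=O(\lambda_0^{L-1})$, and $|t|\le2$ because $g^{-1}<G<\mathrm{id}$. Commutation with $\hat g$ gives $t(s+1)-t(s)=O(\lambda^{L-1})$. So $t-t(0)$ is $O(\lambda_0^{L-1})$ at $0,\dots,L-1$. Subtracting its interpolation polynomial and applying Rolle's theorem gives the same bound in $C^L$.

Since $\lambda_0^{L-1}\le h^{R+2}$, both $\hat g$ and $\hat G$ are within $O(h^{R+2})$ of translations in $C^{R+1}([-5,5])$.

**Step 4: Count and estimate the remaining returns.** For $0\le b\le d_k$ put
$$
u_b=g^{e_b}G^b,\qquad e_b=\lceil bd_{k+1}/d_k\rceil .
$$
Then $u_{b+1}$ is $Gu_b$ or $gGu_b$. Since $d_k$ and $d_{k+1}$ are coprime, the points $\hat u_b(0)$ with $b<d_k$ are distinct points of $[0,1)$.

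If $b\le\lceil1/h\rceil$, then $\hat u_b$ is a product of $O(1/h)$ maps from Step 3. All its partial products keep $0$ in $[-2,2]$. The errors add, so
$$
\hat u_b\text{ is within }O(h^{R+1})\text{ of a translation in }C^{R+1}([-2,2]). \tag{8}
$$

Suppose that $d_k>\lceil1/h\rceil$. Then two distinct points $\hat u_b(0),\hat u_{b'}(0)$ with $b,b'\le\lceil1/h\rceil$ are within $h$ of each other. By (8), the map $v=u_b^{-1}u_{b'}$ and its inverse move $x_0$ by $O(M_kh)<h$ in the original coordinate. But $v$ shifts the indices by a nonzero amount, so one of $v^{\pm1}(x_0)$ is at least $x_1=x_0+h$. This is a contradiction.

Hence $d_k\le\lceil1/h\rceil$, and (8) holds for every $b\le d_k$. Also (4) gives $m\le2q_{k+1}d_k\le4q_{k+1}/h$.

The times $e_bq_k+bq_{k+1}$ increase from $0$ to $m$ in steps of $q_{k+1}$ or $q_{k+1}+q_k$. So for $j\le m$ we can write $f^j=f^{j'}\circ u$ up to an integer translation, with $0\le j'\le q_{k+1}$ and with $u=u_b$ or $u=Gu_b$. In the original coordinate, $u(x_0)\in U$, $Du(x_0)\asymp1$, and
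$$
[u]_R(x_0)\le C(\lambda+h)/M_k\le C\Lambda .
$$
Now (5) and (7) give $[f^j]_R(x_0)\le C\Lambda^2=Ch^{-\alpha}$. ∎

### 3.2 Complex Phases

Fix $\alpha\in(0,1/3)$ and choose $R$ with $\alpha(R-1)\ge6$. Put $\rho=h^{2\alpha}$. We identify the hyperplane of $\Sigma$ with a Euclidean space and complexify it.

For $0\le j\le m$, let $z_j(s)$ be the Taylor polynomial of degree $R$ of $\chi(f^j(x_0+s))$ at $s=0$. Put $b_j=Df^j(x_0)$. Lemma 3 and Proposition 1 give
$$
b_j\le C,\quad b_m\asymp1,\quad \sum_{j\le m}b_j\le C/h,\quad |z_j'(0)|\asymp b_j,\quad |D^rz_j(0)|\le Cb_jh^{-\alpha(r-1)}\quad(r\ge1). \tag{9}
$$

**Lemma 4.** *For complex $|s|<\rho$ and $|\zeta|<h^2$, the point $P^m(z_0(s)+\zeta)$ is defined and equals $z_m(s)+O(h^2)$. It lies within $O(h^3)$ of a point $z_0(s')$ with $|s'|\le C\rho$.*

*Proof.* We first estimate the defect $E_j=P\circ z_j-z_{j+1}$. The polynomial $z_{j+1}$ is the Taylor polynomial of $P\circ z_j$. The affine part of $P$ at $z_j(0)$ contributes no remainder, and by (9) its nonlinear part is $O(b_j^2)$ for $|s|\le h^\alpha$. Cauchy's estimates give
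$$
|E_j(s)|+|E_j'(s)|\le Cb_j^2h^{\alpha(R-1)}\le Cb_j^2h^6\qquad(|s|\le\rho).
$$

Fix $s$. By (9), $z_j'(s)=z_j'(0)+O(b_jh^\alpha)$. A rank-one correction of size $O(b_jh^6)$ therefore changes $DP(z_j(s))$ into a matrix $A_j$ with
$$
A_jz_j'(s)=z_{j+1}'(s).
$$
Relative to the lines $\mathbb Cz_j'(s)$ and their orthogonal complements, $A_j$ is block triangular. Its normal block differs uniformly by $o(1)$ from the real normal block at $s=0$. Group these blocks into products of a fixed large length. Assumption 1 then bounds their product from time $i$ to time $j$ by $C\nu^{(j-i)/2}$. Using (3), we obtain
$$
\|A_{j-1}\cdots A_i\|\le C\Big(\frac{b_j}{b_i}+\nu^{(j-i)/2}+\sum_{l=i}^{j-1}\frac{b_j}{b_{l+1}}\nu^{(l-i)/2}\Big)\le C\frac{b_j}{b_i}. \tag{10}
$$

Write the true orbit as $z_j(s)+\zeta_j$, with $\zeta_0=\zeta$. Then
$$
\zeta_{j+1}=A_j\zeta_j+r_j,\qquad |r_j|\le C\big(b_j^2h^6+b_jh^6|\zeta_j|+|\zeta_j|^2\big).
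$$
Suppose $|\zeta_i|\le C_1b_ih^2$ for $i<j$, where $C_1\ge1$. Then $|r_i|\le CC_1^2b_i^2h^4$, and (9)–(10) give
$$
|\zeta_j|\le b_j\big(Ch^2+CC_1^2h^3\big).
$$
For $C_1$ large and then $h$ small, the induction continues up to $j=m$. This proves the first assertion.

The normal component of $\zeta_m$ evolves under the normal blocks alone. It is therefore $O(\nu^{m/2}h^2+h^4)=O(h^4)$, because $m\ge1/h$. Thus $\zeta_m=tz_m'(s)+O(h^4)$ with $t=O(h^2)$, and
$$
z_m(s)+\zeta_m=z_m(s+t)+O(h^{4-\alpha}).
$$
Let $\Theta_0$ be the Taylor polynomial of degree $R$ of $f^m(x_0+s)-x_0-n$. For $|s|\le h^\alpha$ we have $|\Theta_0(s)|\le C|s|$. The difference $z_m-z_0\circ\Theta_0$ is bounded on that disc and vanishes to order $R+1$ at $0$. So it is $O(h^6)$ for $|s|\le2\rho$. Take $s'=\Theta_0(s+t)$. ∎

### 3.3 Elimination of the Amplitude Coordinates

Introduce a phase $\phi$ and an amplitude $\psi$ by
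$$
z=z_0(\phi)+\psi,\qquad \psi\perp z_0'(0).
$$
By (9) these are holomorphic coordinates for $|\phi|<ch^\alpha$, and the change of coordinates and its inverse have bounded derivatives. By Taylor's theorem, the arc of $\mathcal C$ with $|\phi|\le\rho$ is a graph $\psi=\psi_{\mathcal C}(\phi)$. Both $\psi_{\mathcal C}$ and $\phi-(x-x_0)$ are $O(h^6)$ in $C^1$. Let $F$ denote $f^m-n$ in the coordinate $\phi$.

**Proposition 2.** *There is a holomorphic function $\mathcal H$ on $|\phi|<\rho$, real on the real axis, with $|\mathcal H|\le1$ and*
$$
\mathcal H(\phi)=\big(1+O(h^6)\big)\big(F(\phi)-\phi\big)\qquad(\phi\in\mathbb R,\ |\phi|\le\rho/2). \tag{11}
$$

*Proof.* Write $P^m(\phi,\psi)=(\Theta,\Psi)$. For $|\phi|<\rho$ and $|\psi|<h^2$, Lemma 4 gives
$$
|\Theta|\le C\rho,\qquad |\Theta(\phi,\psi)-\Theta(\phi,0)|\le Ch^2,\qquad |\Psi|\le Ch^3 .
$$
On $|\psi|\le h^2/2$, Cauchy's estimates give $\|\partial_\psi\Theta\|\le C$ and $\|\partial_\psi\Psi\|\le Ch$. With the phase frozen, the amplitude equation $\psi=\Psi(\phi,\psi)$ is therefore solved by a contraction. Its solution $\psi_*(\phi)$ is holomorphic. Define
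$$
\mathcal H(\phi)=\Theta(\phi,\psi_*(\phi))-\phi .
$$

For real $|\phi|\le\rho/2$ we have $|F(\phi)-\phi|\le2h$, since $f^m-n$ preserves each gap. Invariance of $\mathcal C$ gives
$$
\Theta(\phi,\psi_{\mathcal C}(\phi))=F(\phi),\qquad \Psi(\phi,\psi_{\mathcal C}(\phi))=\psi_{\mathcal C}(F(\phi)).
$$
The second identity implies
$$
|\psi_*-\psi_{\mathcal C}|\le Ch|\psi_*-\psi_{\mathcal C}|+Ch^6|F(\phi)-\phi| .
$$
Absorbing the first term on the right and using the first identity proves (11). ∎

## 4 Results

### 4.1 Separation of Timescales

**Theorem 1.** *Let $V$ be real analytic and satisfy Assumption 1, and let $\gamma\in(0,1)$. There is $h_0>0$ such that the following holds for every parameter, every ratio $n{:}m$, and every locked state with mesh $h<h_0$.*

**(a)** *The slip and the slow multiplier are controlled by*
$$
\max_x|f^m(x)-x-n|+\max_x|Df^m(x)-1|\le\exp(-h^{-1+\gamma}).
$$

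**(b)** *Every trajectory on $\mathcal T$ passes through the largest gap once in every $m$ returns. Its successive phases there are the values $\phi(t_j)$ of one solution of the analytic scalar equation*
$$
\phi'=\mathcal H(\phi),
$$
*where $t_{j+1}-t_j=1+O(h)$ for all $j$. The zeros of $\mathcal H$ in that gap correspond exactly to the locked states on $\mathcal T$, and have the same stability.*

*Proof.* Apply Section 3 with $\alpha=\gamma/3$. By (11), $\mathcal H$ vanishes at every crossing of the locked orbit with $|\phi|\le\rho/10$. There are $N\ge\rho/(10h)$ such crossings $\phi_i$. Apply the maximum principle to $\mathcal H(\phi)/\prod_i(\phi-\phi_i)$ on $|\phi|<\rho$. It gives
$$
|\mathcal H(\phi)|\le(2/9)^N\le\eta:=\exp\!\big(-h^{-1+2\gamma/3}/10\big)\qquad(|\phi|\le\rho/10).
$$

By (11), $|f^m-\mathrm{id}-n|\le C\eta$ on $I=[x_0,x_1]$. For $j\le m$, Lemma 3 gives $Df^j\le C$ and $|D\log Df^j|\le C/h$ on $I$. Interpolation therefore yields $|Df^m-1|\le C\eta^{1/2}/h$ on $I$.

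The intervals $f^j(I)$ cover the circle. With $g_K=f^m-n$, the identities
$$
g_K(f^jx)-f^jx=f^j(g_Kx)-f^j(x),\qquad Dg_K(f^jx)=Dg_K(x)\,\frac{Df^j(g_Kx)}{Df^j(x)}
$$
carry both estimates to all of them. Since $C\eta^{1/2}/h\le\exp(-h^{-1+\gamma})$ for small $h$, this proves (a).

For (b), Cauchy's estimate gives $|\mathcal H'|\le C\eta/\rho$ near the gap. Where $\mathcal H(\phi)\ne0$, it follows from (11) that
$$
\int_\phi^{F(\phi)}\frac{ds}{\mathcal H(s)}=1+O(h).
$$
Also $\mathcal H$ and $F-\mathrm{id}$ have the same zeros and the same signs. Because $\mathcal T$ is normally attracting, stability within $\mathcal T$ is equivalent to stability in the full system. ∎

### 4.2 Sharpness

No lower bound can hold for every system, since uncoupled oscillators have zero slip. One does hold for almost every system.

Let $B_1,B_2,\dots$ be the monomial vector fields in $z$, each multiplied by $\sigma^{1+\deg}$. Perturb the coupling terms by setting
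$$
V_\xi=V+\sum_a\xi_aB_a,
$$
where the $\xi_a$ are independent and uniformly distributed on $[-1,1]$. Fix $\sigma>0$ so small that the series converges on a complex neighborhood of the tori and Assumption 1 persists for every $\xi$. The enlarged family is compact, so the preceding estimates are uniform in $\xi$.

**Theorem 2.** *Let $V$ be real analytic and satisfy Assumption 1. There is $C$ such that, for almost every $\xi$ and all $m\ge m_1(\xi)$, every $n{:}m$ locked state of $V_\xi$, at every $(\varepsilon,\delta)$, satisfies*
$$
\mathcal S\ge m^{-C/h}.
$$
*Consequently, for almost every $\xi$,*
$$
\frac{\log\log(1/\mathcal S)}{\log(1/h)}\longrightarrow1 \tag{12}
$$
*as $m\to\infty$ through ratios of depth $K\ge(\log\log m)^2$. This excludes at most $Q^{1+o(1)}$ of the $\asymp Q^2$ fractions in $(0,1)$ with $m\le Q$.*

*Proof.* The inequality is proved in Appendix B. For the stated ratios, $h\le C\vartheta^K$ gives $\log m=h^{-o(1)}$. Then (12) follows from the inequality and Theorem 1.

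For the count, note that $\prod a_i\le m$. At most $Q(1+\log Q)^{K}$ sequences of $K$ positive integers have product at most $Q$. Sum this over $K\le(\log\log Q)^2$. ∎

### 4.3 Locking Ratios and Tolerance to Heterogeneity

The mesh can often be estimated from the ratio alone.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

1. *If the depth $K$ is large, then $\mathcal S\le\exp(-e^{cK})$.*
2. *Along a set of fractions of density one, independent of the system, $h=m^{-1+o(1)}$ and $\mathcal S\le\exp(-m^{1-o(1)})$. For almost every $V_\xi$, we have $\mathcal S=\exp(-m^{1+o(1)})$ along this set.*
3. *Suppose the two limit cycles in (2) are linearly stable and $\varepsilon,\delta$ are small. Then, for all ratios simultaneously,*
$$
\mathcal S\le\exp\!\big(-\min\{m,1/|\varepsilon|\}^{1-o(1)}\big)\quad\text{as }\min\{m,1/|\varepsilon|\}\to\infty .
$$

*The upper bounds also hold for $|Df^m-1|$.*

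*Proof.* (1) Use $h\le C\vartheta^K$ in Theorem 1.

(2) Take the fractions with $q_k\le16^k\log m$ for all $1\le k\le K$. Along them $K\to\infty$, so $h\to0$. Proposition 1 gives $m\le Ch^{-1-C\alpha}\log m$, with $C$ independent of $\alpha$. Together with $h\ge1/m$, this gives $h=m^{-1+o(1)}$. Now apply Theorems 1 and 2.

To check the density, note that at most $(Q/q_k)^2$ fractions with $m\le Q$ begin with given $a_1,\dots,a_k$, and that $q_k\ge a_1\cdots a_k$. Since $\zeta(3/2)<3$, the excluded fractions with $\sqrt Q\le m\le Q$ number at most
$$
Q^2\sum_{k\ge1}\big(\tfrac12 16^k\log Q\big)^{-1/2}\zeta(3/2)^k=O\big(Q^2/\sqrt{\log Q}\big).
$$

(3) Parametrize $\mathcal C$ by the uncoupled phase of $X$. This changes lengths by bounded factors. At $\varepsilon=0$ the map $f$ is a rotation, so smooth persistence gives $D\log Df=O(\varepsilon)$.

The first $m$ images of a pair of adjacent gaps cover the circle twice. Hence all ratios of adjacent gap lengths agree up to a factor $e^{O(\varepsilon)}$. Their product is $1$, so each ratio is $e^{O(\varepsilon)}$. Thus $\min\{m,\lfloor1/|\varepsilon|\rfloor\}$ consecutive gaps have length at least $ch$. It follows that $h\le C\max\{1/m,|\varepsilon|\}$, and Theorem 1 applies. ∎

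**Corollary 2.** *Under Assumptions 1 and 2, for large $m$, every $n{:}m$ locked state satisfies $\mathcal W_{n,m}\le C\mathcal S$. If the locking interval is complete, then also $\mathcal W_{n,m}\ge m^{-C}\mathcal S$.*

*Proof.* For $\delta'>\delta$, monotonicity gives $f_{\delta'}^m\ge f_\delta^m+c(\delta'-\delta)$. So changing $\delta$ by more than $C\mathcal S$ removes every zero of $f^m-\mathrm{id}-n$.

If $[\delta_-,\delta_+]$ is complete, then $f_{\delta_-}^m\le\mathrm{id}+n\le f_{\delta_+}^m$. Hence $\mathcal S\le C\max(f^m_{\delta_+}-f^m_{\delta_-})$. By Lemma 3(5), $\partial_\delta f^m\le m^C$ throughout the interval. ∎

Thus the upper bounds above hold for the range of heterogeneity that a ratio tolerates. For complete intervals, so does the lower bound of Theorem 2. In particular, a ratio that tolerates a small range $\mathcal W$ has depth $O(\log\log(1/\mathcal W))$.

### 4.4 Complex Tongues of Circle Maps

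An analytic circle diffeomorphism has a complex rotation number, which is invariant under analytic conjugacy. Over the $n/m$ locking interval of a family, this number traces a *bubble*. Buff and Goncharuk [15] proved that it lies in the disc tangent to $\mathbb R$ at $n/m$ with radius $\operatorname{Var}(\log Df)/(4\pi m^2)$.

Near an irrational $\omega$ of bounded type, Goncharuk and Gorbovickis [16] gained a power of $|\omega-n/m|$. They asked about irrationals of unbounded type.

**Corollary 3.** *Consider a compact continuous family of circle diffeomorphisms that are holomorphic on a fixed strip. For large depth $K$, the $n/m$ bubble lies in the tangent disc of radius $m^{-2}\exp(-e^{cK})$.*

*Proof.* On each gap $I$, Lemma 3(4) gives $|D^2\log Df^m|\le C|I|^{-2}$. Interpolating with Corollary 1(1) bounds the variation of $\log Df^m$ on $I$ by $\exp(-e^{cK})$, with a smaller $c$.

As in [20], conjugate by the analytic diffeomorphism $u$ with $\log Du=m^{-1}\sum_{j<m}\log Df^j+\text{const}$. Then
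$$
\log D(ufu^{-1})\circ u=m^{-1}\log Df^m .
$$
There are $m$ gaps, so this function has total variation at most $\exp(-e^{cK})$. Apply [15] to $ufu^{-1}$. ∎

The depth tends to infinity near every irrational number, including Liouville numbers. Near an irrational $\omega$ of bounded type, $K\ge c\log(1/|\omega-n/m|)$, so the gain is $\exp(-|\omega-n/m|^{-c})$.

## 5 Discussion

On a normally attracting torus of an analytic system, a small mesh is enough for the slowness assumed in [1]. The same estimate covers high-order ratios at finite coupling and weakly coupled orbits near the edge of a lower-order tongue. It also quantifies how little heterogeneity such states can tolerate.

### 5.1 Limitations

The results are asymptotic, and $h_0$ is not computed. They give no numerical guarantee for the low-order examples of [1], and they do not validate any particular truncation in $\varepsilon$. Nothing is claimed after the torus loses normal attraction, or for periodic orbits off the torus.

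Theorem 2 concerns almost every system, so it does not decide a prescribed model. For ratios of very small depth, the factor $\log m$ in its exponent can separate the two bounds in (1). The proof uses the ordering of points on a circle and does not treat three or more oscillators.

### 5.2 Utility of the Criterion

The mesh can be read from one simulated or recorded locked orbit, without response curves or an expansion in the coupling. The construction also shows an advantage of eliminating amplitudes at frozen phase. It gives a holomorphic scalar function even when the invariant torus has only finitely many derivatives.

## Appendix A. Proofs of the Circle-Map Estimates

**Proof of Lemma 2.** Start from
$$
\operatorname{Sch}u_j=\sum_{i\le j}(\operatorname{Sch}v_i\circ u_{i-1})(Du_{i-1})^2 .
$$
Its $r$th derivative is a sum of terms $(D^l\operatorname{Sch}v_i\circ u_{i-1})(Du_{i-1})^{l+2}$ with $l\le r$. Each is multiplied by a polynomial of weight $r-l$ in the derivatives of $\log Du_{i-1}$, where the $s$th derivative has weight $s$.

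So if $[u_i]_{r+1}(x)\le C\Lambda$ for all $i$, then $|D^r\operatorname{Sch}u_j(x)|\le C\Lambda^{r+2}$. The identity
$$
D^{r+2}\log Du_j=D^r\operatorname{Sch}u_j+\tfrac12D^r\big((D\log Du_j)^2\big)
$$
completes the induction on $r$. ∎

**Proof of Lemma 3.** By the three-distance theorem, consecutive residues among $jn\bmod m$, $0\le j<q_{k+1}$, differ by $d_k$ or $d_k+d_{k+1}$. Let $U$ be a $k$-window. Its images with $j<q_{k+1}$ therefore cover the circle, and those with $j\le2q_{k+1}$ overlap at most $C$ times. Since $\log Df$ is Lipschitz, $\log Df^j$ has bounded oscillation on $U$ for these $j$.

*Part 1.* Apply the mean value theorem on the interval between $x$ and $g_kx$, and use the bounded overlap.

*Part 2.* Choose $y$ with $Dg_k(y)=1$. Modulo $1$, any $x$ equals $f^jy'$ with $j<q_{k+1}$ and $y'$ in a window about $y$. Then
$$
\log Dg_k(x)=\big(\log Dg_k(y')-\log Dg_k(y)\big)+\big(\log Df^j(g_ky')-\log Df^j(y')\big). \tag{13}
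$$
Both terms are bounded, so $Dg_k\asymp1$. Adjacent fundamental intervals of $g_k$ thus have comparable lengths, which gives $\ell_k\asymp|U|$.

*Part 3.* The point $g_{k+1}x$ lies between $x$ and $g_k^{-1}x$, so $M_{k+1}\le M_k$. For $k+2<K$, the inequality $d_k>2d_{k+2}$ gives
$$
\ell_k(x)\ge\ell_{k+2}(x)+\ell_{k+2}(g_{k+2}x)\ge(1+c)\ell_{k+2}(x).
$$
This proves the geometric decay. The bounds on $M_{K-1}$ follow from $d_{K-1}=1$.

Choose $j<q_{k+1}$ with $f^jx_0$ in a $k$-window about a maximum point of $\ell_k$. Part 1, at levels $k$ and $K-1$, gives
$$
M_k/\ell_k(x_0)\asymp Df^j(x_0)\le CM_{K-1}/\ell_{K-1}(x_0)\le C .
$$

*Part 4.* By part 1, for $j\le2q_{k+1}$ and $l\ge2$,
$$
\sum_{i<j}Df^i(x)^l\le CM_k^{l-1}\ell_k(x)^{-l}\le C\big(M_k^{1/2}/\ell_k(x)\big)^l. \tag{14}
$$
Hence $|\operatorname{Sch}f^j|\le CM_k/\ell_k^2$. At a maximum point of $|D\log Df^j|$, the Schwarzian equals $-\frac12(D\log Df^j)^2$. Therefore $|D\log Df^j|\le CM_k^{1/2}/\min\ell_k$ everywhere.

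Now let $j\le q_{k+1}$. Write $x=f^iy$ modulo $1$, with $i<q_{k+1}$ and $y$ in a window about a minimum point of $\ell_k$. Then
$$
(D\log Df^j)(x)\,Df^i(y)=D\log Df^{i+j}(y)-D\log Df^i(y),
$$
and $Df^i(y)\asymp\ell_k(x)/\min\ell_k$. This proves the required bound for $D\log Df^j(x)$. Lemma 2 and (14) give the higher derivatives. Inserting the first-derivative bound into (13) gives $|\log Dg_k|\le CM_k^{1/2}$.

*Part 5.* Let $0\le k<K$, and let $U'$ be a $(k-1)$-window about $x$. By parts 2 and 4, $|D^2\ell_k|\le C/|U'|$ there. Suppose $\ell_k(x)=t^2|U'|$ with $t$ small. Positivity of $\ell_k$ at $x\pm t|U'|$ gives $|D\ell_k(x)|\le Ct$. So $\ell_k\le Ct^2|U'|$ between these two points.

The $g_k$-orbit of $x$ therefore needs at least $c/t$ steps to leave $U'$. By (4) it needs at most $Ca_{k+1}$ steps. Hence $\ell_k\ge ca_{k+1}^{-2}\ell_{k-1}$.

Multiply these inequalities. Since $\prod a_i\le m$ and $K\le C\log m$, we obtain $\ell_{K-1}\ge m^{-C}$. Part 1 finishes the proof. ∎

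## Appendix B. Proof of the Lower Bound

Fix a large $m$ and an integer $N$ with $1\le N\le m$. Put $\eta=m^{-C_0N}$. The constant $C_0\ge1$ will be chosen last, and no other constant depends on it.

Call $(\varepsilon,\delta,\xi)$ *bad* if it has a locked state with $m$ crossings, $h\ge1/N$ and $\mathcal S\le\eta$. The bad points form a compact set. We show that its projection to $\xi$ has measure at most $m^{-3}$. Summing over $N$ and $m$, the Borel–Cantelli lemma then gives Theorem 2, on taking $N=\lceil1/h\rceil$.

**Step 1: Express the response to a perturbation.** Fix a bad point. For $z\in\mathcal C$, let $\omega_z$ be the covector on $\Sigma$ with kernel $E^s(z)$ and $\omega_z(\chi')=1$. For a vector field $B$, put
$$
\mathcal L_z(B)=\omega_{P^mz}\Big(\frac{d}{dt}\Big|_{t=0}P^m_{V_\xi+tB}(z)\Big).
$$
Transport the hyperplanes $E^s\oplus\mathbb RV_\xi$ along the flow on $\mathcal T$. They are the kernels of a continuous unit covector field $\Omega$, which we choose positive on $\chi'$. Its modulus of continuity is uniform over the family. Variation of constants gives
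$$
\mathcal L_z(B)=\int_0^{T_z}\kappa_z(t)\,\Omega\big(B(z(t))\big)\,dt,\qquad T_z\le Cm,\qquad m^{-C}\le\kappa_z\le m^C. \tag{15}
$$
Here $T_z$ is the time of the $m$th return. The weight $\kappa_z(t)$ is comparable to the derivative of $f$ over the remaining returns, so its bounds come from Lemma 3(5).

**Step 2: Produce three independent responses.** Let $y_1,y_2,y_3\in\mathcal C$ be the quarter points of the largest gap. The intermediate returns of $y_i$ lie in other gaps, and its $m$th return is within $C\eta$ of $y_i$. By transversality of $\Sigma$, its trajectory up to time $T_{y_i}$ avoids the balls of radius $r_0=c/N$ about the other two points. For $c$ small, there are unit vectors $v_j$ with $\Omega(v_j)\ge1/2$ on the part of $\mathcal T$ in the ball about $y_j$.

Let $D_0\ge1$ bound the diameters of the tori. Let $T_l$ be the Chebyshev polynomial of degree $l=\lceil C_1N\log m\rceil$, and set
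$$
\pi_j(z)=\frac{T_l\big(1+(r_0^2-|z-y_j|^2)/D_0^2\big)}{T_l\big(1+r_0^2/D_0^2\big)} .
$$
This polynomial has three properties:

- It is positive in the ball of radius $r_0$ about $y_j$.
- It exceeds $1/2$ within distance $D_0/(2l)$ of $y_j$, because $T_l'/T_l\le l^2$ on $[1,\infty)$.
- On the rest of $\mathcal T$, outside the ball of radius $r_0$, its modulus is at most $2e^{-lr_0/D_0}\le2m^{-cC_1}$.

Take $C_1$ large. By (15), the matrix $\mathcal L_{y_i}(\pi_jv_j)$ has diagonal entries at least $m^{-C}$, and its other entries are at most $m^{-C-1}$. Its determinant is therefore at least $m^{-C'}$.

Each field $\pi_jv_j$ is a combination of fields $B_a$ of degree at most $2l$. The absolute values of the coefficients sum to at most $C^l\le m^{CN}$. By multilinearity of the determinant, there are three distinct indices $a_1,a_2,a_3$, of degree at most $2l$, such that
$$
\big\|\big(\mathcal L_{y_i}(B_{a_j})\big)^{-1}\big\|\le m^{CN}. \tag{16}
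$$
There are at most $m^C$ possible triples.

**Step 3: Compare nearby bad points.** Take a second bad point. Suppose its parameters $\varepsilon,\delta$ differ from those of the first by at most $\eta$, and its $\xi$ differs by a vector $t$ supported on this triple. We use the maximum norm for $t$, and assume $|t|\le m^{-C}$ for a suitably large $C$. We also take $C_0$ large enough that $\eta\le m^{-C}$.

Normally attracting circles depend Lipschitz-continuously on the map in $C^0$ [19]. So the second circle meets $y_i+E^s(y_i)$ at a point $y_i'$ with $|y_i'-y_i|\le C(\eta+|t|)$.

By Lemma 3(5) and normal attraction, $\|DP^j\|\le m^C$ on $\mathcal C$ for $j\le m$. Variation of constants shows that $P^m$ is holomorphic and bounded on a polydisc of radius $m^{-C}$ in the initial point and the five parameters. Its first and second derivatives on half this polydisc are therefore at most $m^C$.

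Each of $y_i$ and $y_i'$ returns within $C\eta$ of itself under its own map. Subtracting the two relations gives
$$
(DP^m(y_i)-I)(y_i'-y_i)+\sum_jt_j\,\partial_{\xi_{a_j}}P^m(y_i)=O\big(m^C(\eta+|t|^2)\big).
$$
Apply $\omega_{P^my_i}$. It annihilates $DP^m(y_i)(y_i'-y_i)$. Its value on $y_i'-y_i$ is $O(\eta)$, since $E^s$ is Lipschitz. By (16),
$$
|t|\le m^{C_2N}(\eta+|t|^2).
$$
Enlarge $C_2$ if necessary, and put $r=\frac12m^{-C_2N}$. We conclude that
$$
|t|\le r\quad\Longrightarrow\quad|t|\le2m^{C_2N}\eta . \tag{17}
$$

**Step 4: Estimate the measure.** For each triple, let $\mathcal B$ be the set of bad points for which (17) holds against every bad partner of the above form. These sets cover all bad points. They are Borel, so their projections are measurable.

Fix the coordinates of $\xi$ outside the triple. Cover the remaining five-dimensional parameter set by $C\eta^{-2}r^{-3}$ boxes with sides $\eta,\eta,r,r,r$. By (17), the part of $\mathcal B$ in one box projects to a set of three-dimensional measure at most $C(m^{C_2N}\eta)^3$.

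Fubini's theorem and the sum over triples bound the measure of the bad $\xi$ by $m^{C_3N}\eta$. Any sufficiently large $C_0\ge C_3+3$ makes this at most $m^{-3}$. ∎

## References

1. Y. Park, *n:m phase-locking of coupled oscillators with nonlinearities in coupling strength and heterogeneity*, arXiv:2409.14566.
2. G. B. Ermentrout, *n:m phase-locking of weakly coupled oscillators*, J. Math. Biol. 12 (1981).
3. D. Wilson and B. Ermentrout, *Phase models beyond weak coupling*, Phys. Rev. Lett. 123 (2019).
4. Y. Park and D. Wilson, *High-order accuracy computation of coupling functions for strongly coupled oscillators*, SIAM J. Appl. Dyn. Syst. 20 (2021).
5. S. von der Gracht, E. Nijholt and B. Rink, *A parametrisation method for high-order phase reduction in coupled oscillator networks*, arXiv:2306.03320.
6. M. Bartuccelli, J. Deane and G. Gentile, *Frequency locking in an injection-locked frequency divider equation*, Proc. R. Soc. A 465 (2009).
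7. V. I. Arnold, *Small denominators I: Mappings of the circle onto itself*, Izv. Akad. Nauk SSSR Ser. Mat. 25 (1961).
8. K. Banerjee, *On the widths of the Arnol'd tongues*, Ergodic Theory Dynam. Systems 34 (2014).
9. L. B. Jonker, *The scaling of Arnol'd tongues for differentiable homeomorphisms of the circle*, Comm. Math. Phys. 129 (1990).
10. A. I. Neishtadt, *The separation of motions in systems with rapidly rotating phase*, J. Appl. Math. Mech. 48 (1984).
11. J.-C. Yoccoz, *Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne*, Ann. Sci. École Norm. Sup. 17 (1984).
12. J.-C. Yoccoz, *Analytic linearization of circle diffeomorphisms*, in Lecture Notes in Math. 1784 (2002).
13. H. Eliasson, B. Fayad and R. Krikorian, *Jean-Christophe Yoccoz and the theory of circle diffeomorphisms*, arXiv:1810.07107.
14. M. Yampolsky, *KAM-renormalization and Herman rings for 2D maps*, arXiv:2106.04991.
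15. X. Buff and N. Goncharuk, *Complex rotation numbers*, J. Mod. Dyn. 9 (2015).
16. N. Goncharuk and I. Gorbovickis, *Renormalization and scaling of bubbles*, arXiv:2312.11308.
17. A. Glutsyuk and L. Rybnikov, *On families of differential equations on two-torus with all phase-lock areas*, arXiv:1505.06975.
18. V. Kaloshin and B. Hunt, *Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I*, Ann. of Math. 165 (2007).
19. M. Hirsch, C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583 (1977).
20. A. Navas, *On conjugates and the asymptotic distortion of one-dimensional diffeomorphisms*, Int. Math. Res. Not. (2023).
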